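# Minimax Regret for Linear Matching Bandits with Oblivious and Adaptive Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear matching bandit, a learner assigns $M$ humans with observed $d$-dimensional features to $K$ robots with unknown features in each of $T$ rounds. Guo, Yang and Shi (2026) proved a regret upper bound of $\tilde O(d\sqrt{MKT})$ and a lower bound of $\Omega(\sqrt{dKT})$. We determine the dependence on all four parameters for long horizons. First, when the human features are fixed in advance, $O(\log T)$ Hungarian calls per round suffice for regret $O(\sqrt{dMKT\log K\log T})$. This is optimal up to a constant factor whenever $K$ is at most polynomial in $d$. Second, when the features may react to past rewards, the minimax regret is $\tilde\Theta(\min\{K,dK/M,d^2\}^{1/4}\sqrt{dMKT})$. It is attained by solving convex programs of polynomial size.

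## 1 Introduction

A dispatcher who pairs operators with robots often knows the operators' profiles but must learn the robots' abilities from the outcomes of earlier pairings. Guo, Yang and Shi (2026) model this task as a linear matching bandit, in which a pair earns the inner product of its two feature vectors plus noise. Their algorithm, `LinMatch`, has regret $\tilde O(d\sqrt{MKT})$. Their lower bound is smaller by a factor of $\sqrt{dM}$, and they ask whether $d$ can be replaced by $\sqrt d$ in the upper bound.

There are two obstacles to the optimal rate. First, the usual way to save a factor of $\sqrt d$ is to eliminate actions layer by layer. There are exponentially many matchings, and optimizing over the survivors is no longer an assignment problem. Second, the saving requires the features to be independent of past noise. This holds in the model of Guo et al., but their confidence ellipsoids do not need it, and it fails if past outcomes influence who arrives next.

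We handle the first obstacle by replacing elimination with a score that is additive over pairs. For the second, we estimate the value of each past pair from the rewards collected *after* its human arrived, which that human's features cannot anticipate.

**Major Contributions.** The rates below assume unit noise and unit norms. The lower bounds assume $d\ge5$ and a horizon that exceeds a fixed polynomial in $dK$.

- **A Sharp Rate for Oblivious Features.** Our algorithm `LayerMatch` has regret $O(\sqrt{dMKT\log K\log T})$. Every policy incurs $\Omega(\sqrt{dMKT\log\min\{K,d\}\log T})$ on some instance.
- **The Rate for Adaptive Features.** Let
$$\kappa=\min\{K,\ dK/M,\ d^2\}.$$
The minimax regret is $\kappa^{1/4}\sqrt{dMKT}$ up to logarithmic factors. Our algorithm `ReplayMatch` attains it when $K<d\max\{d,M\}$. For larger $K$, our lower bound shows that `LinMatch` already attains it.

## 2 Related Work

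Table 1 states the closest results in the parameters of the matching problem, which has $dK$ unknowns and $MK$ pairs.

| Work | Setting | Regret |
|---|---|---|
| Guo et al. (2026) | Oblivious | $\tilde O(d\sqrt{MKT})$; $\Omega(\sqrt{dKT})$ if $M\ge d$ |
| Takemura et al. (2021) | Linear semi-bandits | $\tilde O(dK\sqrt{MT}+dKM)$ |
| Qin and Zhang (2026) | Semi-bandits, run with one regression oracle per robot | $\tilde O(K\sqrt{dMT})$ |
| Jin (2026) | Adaptive, $M=1$, exponential time | $\tilde O(K^{3/4}\sqrt{dT})$ |
| **This paper** | Oblivious, $K\le d^{O(1)}$ | $\Theta(\sqrt{dMKT\log K\log T})$ |
| **This paper** | Adaptive | $\tilde\Theta(\kappa^{1/4}\sqrt{dMKT})$ |

*Table 1: Regret bounds for linear matching bandits.*

**Linear Bandits.** Splitting the data into layers to obtain independence is due to Auer (2002) and Chu et al. (2011). For $n$ oblivious actions, Li et al. (2019) proved a lower bound of $\Omega(\sqrt{dT\log n\log T})$ and matched it up to iterated logarithms. We borrow their use of geometrically growing features to obtain the factor $\log T$.

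Jin (2026) showed that adaptive menus of $n\le d$ actions have minimax regret $\tilde\Theta(n^{1/4}\sqrt{dT})$. His lower bound repeatedly hides a good action along the learner's posterior uncertainty, and ours uses the same principle. Neither lower bound applies directly here. Both choose the actions' features freely, whereas a human presents the same feature to every robot.

**Combinatorial Semi-Bandits.** Wen et al. (2025) obtain square-root dependence on the dimension when every subset of a given size is feasible. Their elimination rule does not cover matching constraints. Qin and Zhang (2026) explore by placing a log-barrier on the marginal probabilities of the arms. We use the log-determinant barrier of Foster et al. (2020) in the same way. Our confidence sets use a variant of the decorrelating weights of Deshpande et al. (2018).

**Matching Markets.** Bandit models of two-sided markets (Liu et al., 2020; Lin et al., 2026) measure regret against stable matchings. Our benchmark is the matching with the largest total reward.

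## 3 Problem Setting

Let $K\ge2$ and $1\le M\le K$. Robot $k$ has an unknown vector $\theta_k^*\in\mathbb R^d$. In round $t$, the learner sees features $\mathcal X_t=\{X_{m,t}\}_{m=1}^M$ and chooses an injection $A_t:[M]\to[K]$. It then observes
$$Y_{m,t}=X_{m,t}^\top\theta^*_{A_t(m)}+\epsilon_{m,t},\qquad m\in[M].$$
Given the past, $\mathcal X_t$ and $A_t$, the noises are independent, centered and $\sigma$-sub-Gaussian, with laws that depend only on $(m,t,A_t)$. The last requirement is customary for layered methods and is used only in Theorem 1.

**Assumption 1.** $\|\theta_k^*\|\le S$ and $\|X_{m,t}\|\le L$ for all $k,m,t$. The learner knows $S,L,\sigma$ and $T$.

Let $\mu_t(A)=\sum_mX_{m,t}^\top\theta^*_{A(m)}$, and let $A_t^*$ maximize $\mu_t$. The regret is
$$R_T=\sum_{t=1}^T\big(\mu_t(A_t^*)-\mu_t(A_t)\big).$$

The features are *oblivious* if they are fixed before the first round, as in Guo et al. They are *adaptive* if $\mathcal X_t$ may depend on $\theta^*$, on all earlier features, matchings and rewards, and on private randomness. Throughout, $c$ and $C$ denote positive universal constants.

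## 4 LayerMatch and ReplayMatch Algorithms

Both analyses use the quantity
$$D=2dK\log\Big(1+\frac{MT}{dK}\Big).$$

### 4.1 Layered Matching for Oblivious Features

Rescale so that $L=\sigma=1$, so that $S$ now stands for $LS/\sigma$. Given $\delta\in(0,1]$, set
$$J=\max\{1,\lfloor\log_4(MT/D)\rfloor\},\qquad \beta=S+\sqrt{\log(2K/\delta)},\qquad b_j=2^j\beta .$$
Each round is stored in one of the layers $1,\dots,J$, and layer $0$ stays empty. From the observations $(x,y)$ of robot $k$ in layer $j$, form $V_k^j=I+\sum xx^\top$ and $\hat\theta_k^j=(V_k^j)^{-1}\sum yx$. For the current humans, put
$$\hat\mu^j(A)=\sum_mX_{m,t}^\top\hat\theta^j_{A(m)},\qquad W^j(A)=\sum_m\|X_{m,t}\|^2_{(V^j_{A(m)})^{-1}}.$$

**Algorithm 1 (`LayerMatch`).** In round $t$, observe $\mathcal X_t$. For $j=1,\dots,J$:

1. Breaking ties by a fixed rule, compute
$$A^j\in\arg\max_A\ \hat\mu^{j-1}(A)-b_{j-1}W^{j-1}(A)+8b_jW^j(A).\tag{1}$$
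2. If $W^j(A^j)>4^{-j}M$ or $j=J$, play $A_t=A^j$, store the round in layer $j$, and end the round.

The objective in (1) is a sum over pairs, so each step takes one call to the Hungarian algorithm.

### 4.2 Constructing Confidence Sets from Later Rewards

For adaptive features, divide the features by $L$ and the rewards by $\sigma+LS$. We may then take $L=S=\sigma=1$. Set
$$d_0=\min\{M,d\},\quad \eta=\sqrt{Kd_0/M},\quad H=1+\lceil\log_2T\rceil,\quad \Lambda=\log(3M^2KT^3),$$
$$\zeta=\sqrt{\eta\Lambda},\qquad\Gamma=10d\Lambda,\qquad\gamma=H\sqrt{\Gamma/(\eta d_0T)}.$$

Fix a robot and omit its index. Let $(x_t,y_t)$ be its observation in round $t$, or $(0,0)$ if it is idle. Write $V_t=I+\sum_{s<t}x_sx_s^\top$ and $\|v\|_t=\|v\|_{V_t^{-1}}$. Define the linear maps
$$\alpha_t(v)=\frac{x_t^\top V_t^{-1}v}{\eta^{-1}+\|x_t\|_t^2},\qquad P_tv=v-\alpha_t(v)x_t,\qquad P_{s:t}=P_{t-1}\cdots P_s,\tag{2}$$
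with $P_{s:s}=I$. Then $v-P_{s:t}v=\sum_{i=s}^{t-1}\alpha_i(P_{s:i}v)x_i$. The value of this part of $v$ can therefore be estimated from rounds $s,\dots,t-1$.

Let $\hat\Theta_t$ be the set of $\theta$ in the unit ball such that, for all $m\in[M]$ and $1\le s<t'\le t$,
$$\Big|\sum_{i=s}^{t'-1}\alpha_i(P_{s:i}X_{m,s})\,(y_i-x_i^\top\theta)\Big|\le\zeta\|X_{m,s}\|_s.\tag{3}$$
These sets are convex and decrease with $t$. The estimate $\hat\theta_t$ minimizes
$$\mathcal L_t(\theta)=\|\theta\|^2+\sum_{s<t}(y_s-x_s^\top\theta)^2$$
over $\hat\Theta_t$. It is $0$ if the set is empty.

### 4.3 Randomized Optimistic Matching

The convex hull of the matchings is
$$\mathcal P=\Big\{p\in\mathbb R_{\ge0}^{M\times K}:\ \sum_kp_{mk}=1,\ \sum_mp_{mk}\le1\Big\}.$$
Let $w_{mk,t}=\|X_{m,t}\|_{V_{k,t}^{-1}}$. Call the pair $(m,k)$ *narrow* if $\eta w_{mk,t}^2\le1$, and *wide* otherwise. Define
$$\Sigma_{k,t}(p)=\sum_{m:\,(m,k)\text{ narrow}}p_{mk}X_{m,t}X_{m,t}^\top .$$
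Its determinant and inverse are taken on the span of robot $k$'s narrow features, which has dimension at most $d_0$. On the zero space the determinant is $1$.

**Algorithm 2 (`ReplayMatch`).** In round $t$:

1. Compute each $\hat\theta_{k,t}$, observe $\mathcal X_t$, and set $u_{mk,t}=X_{m,t}^\top\hat\theta_{k,t}+2H\zeta w_{mk,t}$.
2. Compute
$$p_t\in\arg\max_{p\in\mathcal P}\ \sum_{m,k}p_{mk}u_{mk,t}+\gamma\sum_k\log\det\Sigma_{k,t}(p).\tag{4}$$
3. Play a random matching with marginals $p_t$, drawn from a Birkhoff–von Neumann decomposition.

The objective in (4) is finite at $p\equiv1/K$, so every $\Sigma_{k,t}(p_t)$ is invertible. A round requires $K+1$ convex programs of polynomial size, which we treat as solved exactly.

## 5 Theoretical Results

### 5.1 Regret Upper Bounds

**Theorem 1.** *For oblivious features and any $\delta\in(0,1]$, `LayerMatch` satisfies, with probability at least $1-\delta$,*
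$$R_T\le C\Big(\sigma\sqrt{\log\frac{2K}\delta}+LS\Big)\sqrt{dMKT\log\Big(1+\frac{MT}{dK}\Big)}.$$
*The same bound holds for $\mathbb ER_T$.*

With regularization $\lambda=L^2$, Theorem 1 of Guo et al. has the same form, with $d\log(1+MT/(dK))$ added under the first square root. Theorem 1 removes that term, together with their restriction $\delta\le Ke^{-d}$.

The difficulty is that (1) never restricts the search to good matchings. The proof instead tracks the uncertainty $W^j(A_t^*)$ of the unknown optimal matching. If the maximizer of (1) has small uncertainty despite the large bonus, then so does $A_t^*$. The next layer can then afford to be pessimistic. Estimation errors are damped by a factor of four at each layer, which avoids any loss from the number of layers.

**Theorem 2.** *For adaptive features, run `ReplayMatch` if $\kappa<d^2$ and `LinMatch` otherwise. Then*
$$\mathbb ER_T\le C(\sigma+LS)\,\kappa^{1/4}\sqrt{dMKT}\,\log^2(2KT).$$

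The indices $u_{mk,t}$ need not be upper confidence bounds, because an adaptive feature can point along the current estimation error. We show that they are nearly optimistic in total. Constraint (3) controls the part of each optimal feature that later observations explain. The barrier in (4) keeps the *sum* of the unexplained parts short. Up to logarithms, these two effects cost $\sqrt{\eta\,dMKT}$ and $K\sqrt{dd_0T/\eta}$, and $\eta$ balances them.

### 5.2 Regret Lower Bounds

**Theorem 3.** *Let $d\ge5$, let the noise be $N(0,\sigma^2)$, and let*
$$T\ge\big(dK\max\{LS/\sigma,\ \sigma/(LS)\}\big)^C.$$
*For every policy there exist*

*(a) an oblivious instance with $\mathbb ER_T\ge c\,\sigma\sqrt{dMKT\,\log\min\{K,d\}\,\log T}$, and*

*(b) an adaptive instance with $\mathbb ER_T\ge c\,\sigma\,(\kappa/\log(2K))^{1/4}\sqrt{dMKT}$.*

Both parts use one construction. Each robot holds a secret sign vector in each block of coordinates. Each human carries a key close to the secret of a random target robot. An oblivious key is the secret itself, and it hides the target until the learner has about $\log K$ nats per secret. An adaptive key is coupled to the secret so that it is exactly uniform given the history. It keeps hiding the target until the learner has about $\sqrt\kappa$ nats per secret, up to logarithms.

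**Corollary 1.** *Assume the conditions of Theorem 3 and $LS=O(\sigma)$. If $K\le d^{O(1)}$, the minimax expected regret for oblivious features is $\Theta(\sigma\sqrt{dMKT\log K\log T})$. For adaptive features and any $K$, it equals, up to logarithmic factors,*
$$\sigma\sqrt T\times\begin{cases}K^{3/4}\sqrt{dM},&M\le d,\ K\le d^2,\\ (dK)^{3/4}M^{1/4},&M\ge d,\ K\le dM,\\ d\sqrt{MK},&K\ge d\max\{d,M\}.\end{cases}$$

The corollary follows by combining the three theorems, whose proofs are in Appendix C.

## 6 Conclusion

The factor $d$ in the regret of `LinMatch` can always be reduced to $\sqrt d$ for oblivious features. For adaptive features, the best possible factor is $\kappa^{1/4}\sqrt d$, up to logarithms.

Two logarithmic gaps remain. The oblivious bounds differ by $\sqrt{\log K/\log d}$ when $K$ is superpolynomial in $d$, and the logarithms in the adaptive bounds do not match. We also leave open lower bounds for short horizons and a high-probability version of Theorem 2.

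# Appendix

## A Summary of Major Notation

| Notation | Description |
|---|---|
| $M,K,T,d$ | Numbers of humans, robots and rounds, and the dimension |
| $\mu_t(A)$, $A_t^*$ | Mean reward of a matching, and an optimal matching |
| $D$ | Bound on the sum of squared widths |
| $\hat\mu^j$, $W^j$ | Estimated reward and uncertainty in layer $j$ |
| $P_{s:t}v$ | Part of $v$ left unexplained by rounds $s,\dots,t-1$ |
| $\hat\Theta_t$, $\hat\theta_t$ | Confidence set and estimate of one robot in `ReplayMatch` |
| $\Sigma_{k,t}(p)$ | Second moment of the narrow feature served by robot $k$ |

Symbols introduced inside a proof are local to it.

## B Technical Lemmas

The first lemma is the usual elliptical potential bound, summed over robots.

**Lemma 1.** *Let $L=1$ and $\Psi\subseteq[T]$. Let $V_{k,t}$ be $I$ plus the outer products of the features served by robot $k$ in rounds of $\Psi$ before $t$. Then*
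$$\sum_{t\in\Psi}\sum_m\|X_{m,t}\|^2_{V^{-1}_{A_t(m),t}}\le D.$$

*Proof.* A robot serves at most one human per round, and $v\le2\log(1+v)$ on $[0,1]$. By the matrix determinant lemma, a robot used $n_k$ times contributes at most $2\log\det V_{k,T+1}\le2d\log(1+n_k/d)$. Apply concavity and $\sum_kn_k\le MT$. ∎

**Lemma 2** (standard facts; see Lattimore and Szepesvári, 2020, and Marton, 1986, for (iv)).

*(i) If $Z_1,\dots,Z_n$ are $1$-sub-Gaussian, then $\mathbb Ee^{Z_i^2/4}\le\sqrt2$, $\mathbb E\max_i|Z_i|\le\sqrt{2\log(2n)}$ and $\mathbb E\max_iZ_i^2\le4\log(2n)$.*

*(ii) For every event $\mathcal E$,*
$$\mathbb P(\mathcal E)+\mathbb Q(\mathcal E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)},\qquad \mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2.$$

*(iii) Suppose two experiments with $N(0,1)$ noise differ only in their mean rewards. Their KL divergence up to a bounded stopping time is half the expected sum, under the first experiment, of the squared differences of the means of the observed rewards.*

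*(iv) Let $\mathsf u$ be uniform on $\{\pm1\}^h$. For every law $\nu$ on this set, some coupling of $\xi\sim\nu$ and $s\sim\mathsf u$ has expected Hamming distance at most $\sqrt{h\,\mathrm{KL}(\nu\|\mathsf u)/2}$.*

The next two lemmas concern `ReplayMatch` and use the notation of Section 4.2. Expanding the square in (2) gives
$$\|P_tv\|_{t+1}^2\le\|P_tv\|_t^2=\|v\|_t^2-\big(2\eta^{-1}+\|x_t\|_t^2\big)\alpha_t(v)^2.\tag{5}$$
For $0\le l<H$, let $\mathcal I_l$ be the partition of $[T]$ into consecutive intervals $[a,b)$ of length $2^l$, the last of which may be shorter.

**Lemma 3.** *There is an event $\mathcal G$ of probability at least $1-1/(MT)$ on which, for every robot and every $l$, we have $\theta^*\in\hat\Theta_{T+1}$ and*
$$\sum_{[a,b)\in\mathcal I_l}\|\hat\theta_b-\hat\theta_a\|_{V_a}^2+\|\theta^*-\hat\theta_{T+1}\|^2_{V_{T+1}}\le\Gamma.\tag{6}$$

*Proof.* At $\theta=\theta^*$, the sum in (3) is a sum of noises with predictable weights. By (5), the squared weights total at most $\eta\|X_{m,s}\|_s^2/2$, a quantity known before the noise of round $s$ is drawn. Each constraint thus fails with probability at most $2e^{-\Lambda}$. There are at most $MKT^2$ constraints in all.

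For (6) we use the method of mixtures, as in Abbasi-Yadkori et al. (2011). For $I=[a,b)$, let
$$f_I(\theta)=\sum_{t\in I}\big[(y_t-x_t^\top\theta)^2-(y_t-x_t^\top\theta^*)^2\big],\qquad Z_I=\int e^{-f_I(\theta)/2}\,N(\hat\theta_a,2V_a^{-1})(d\theta).$$
By sub-Gaussianity, $Z_I$ has conditional mean at most $1$ given the history before round $a$. Hence $\prod_{I\in\mathcal I_l}Z_I\le e^\Lambda$ except with probability $e^{-\Lambda}$. Let $\mathcal G$ be the event that these $KH$ bounds hold and the true vectors satisfy all constraints. Then
$$\mathbb P(\mathcal G^c)\le(2MKT^2+KH)e^{-\Lambda}\le1/(MT).$$

Evaluating the Gaussian integral, and applying $1+2v\le(1+v)^2$ to eigenvalues, gives
$$\min_\theta\Big\{f_I(\theta)+\tfrac12\|\theta-\hat\theta_a\|_{V_a}^2\Big\}=-2\log Z_I-\log\frac{\det(2V_b-V_a)}{\det V_a}\ge-2\log Z_I-2\log\frac{\det V_b}{\det V_a}.$$
Put $F_t=\mathcal L_t(\hat\theta_t)-\mathcal L_t(\theta^*)$. On $\mathcal G$ we have $\hat\theta_b\in\hat\Theta_a$, so the optimality of $\hat\theta_a$ gives
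$$\begin{aligned}F_b-F_a&\ge\|\hat\theta_b-\hat\theta_a\|^2_{V_a}+f_I(\hat\theta_b)\\&\ge\tfrac12\|\hat\theta_b-\hat\theta_a\|^2_{V_a}-2\log Z_I-2\log\frac{\det V_b}{\det V_a}.\end{aligned}$$
Likewise $F_{T+1}\le-\|\theta^*-\hat\theta_{T+1}\|^2_{V_{T+1}}$. Also $F_1\ge-1$ and $\log\det V_{T+1}\le d\Lambda$. Summing over $\mathcal I_l$ bounds the left side of (6) by $2+4\Lambda+4d\Lambda\le\Gamma$. ∎

**Lemma 4.** *Fix a robot and any vectors $v_t\in\mathcal X_t\cup\{0\}$, of which $n$ are nonzero. Let*
$$B_l=\sum_{[a,b)\in\mathcal I_l}\Big\|\sum_{t\in[a,b)}P_{t:b}v_t\Big\|_b^2.$$
*On $\mathcal G$,*
$$\Big|\sum_tv_t^\top(\theta^*-\hat\theta_t)\Big|\le2H\zeta\sum_t\|v_t\|_t+\sqrt{\Gamma n}+\sum_{l=0}^{H-1}\sqrt{\Gamma B_l}.$$

*Proof.* For $I=[a,b)\in\mathcal I_l$ with $l<H-1$, let $b'$ be the right endpoint of the interval of $\mathcal I_{l+1}$ containing $I$, and put $\delta_{l,I}=\hat\theta_{b'}-\hat\theta_b$. For the single interval of $\mathcal I_{H-1}$, put $\delta_{H-1,I}=\theta^*-\hat\theta_{T+1}$. If $I_l(t)\in\mathcal I_l$ is the interval containing $t$, then
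$$\theta^*-\hat\theta_t=(\hat\theta_{t+1}-\hat\theta_t)+\sum_{l=0}^{H-1}\delta_{l,I_l(t)}.$$
The first term contributes at most $\sqrt{\Gamma n}$, by Cauchy–Schwarz, $\|v_t\|_t\le1$ and (6) with $l=0$.

Fix $l$. For $t\in I=[a,b)$, split $v_t=(v_t-P_{t:b}v_t)+P_{t:b}v_t$. Since $\delta_{l,I}$ is a difference of two points of $\hat\Theta_b$, constraint (3) gives
$$|(v_t-P_{t:b}v_t)^\top\delta_{l,I}|\le2\zeta\|v_t\|_t.$$
For $l<H-1$, either $b'=b$ or $[b,b')\in\mathcal I_l$. So (6) gives $\sum_{I\in\mathcal I_l}\|\delta_{l,I}\|^2_{V_b}\le\Gamma$ at every level, including the top one. By Cauchy–Schwarz, the vectors $P_{t:b}v_t$ contribute at most $\sqrt{\Gamma B_l}$. ∎

## C Missing Technical Proofs

### C.1 Proof of Theorem 1

We use the scaling of Section 4.1.

**Step 1: independence.** Generate the noise from $J$ independent arrays indexed by $(m,t,A)$, and let a round stored in layer $j$ use array $j$. This does not change the law of the process.

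The first $i$ passes of the loop use rewards only from layers below $i$, and features only from layers up to $i$. By induction on $t$, the rounds stored in layers $1,\dots,i$ and their matchings are functions of arrays $1,\dots,i-1$. Conditionally on these arrays, layer $i$ therefore has a fixed design and independent noise.

At any round $t$, we have $\hat\theta_k^i-\theta_k^*=(V_k^i)^{-1}(\sum\epsilon x-\theta_k^*)$. Hence
$$|X_{m,t}^\top(\hat\theta_k^i-\theta_k^*)|\le(S+|Z^i_{m,k,t}|)\,\|X_{m,t}\|_{(V_k^i)^{-1}},\qquad Z^i_{m,k,t}=\frac{X_{m,t}^\top(V_k^i)^{-1}\sum\epsilon x}{\|X_{m,t}\|_{(V_k^i)^{-1}}},$$
with $0/0=0$. The squared coefficients of the noises in $Z^i_{m,k,t}$ sum to at most $1$, so this variable is $1$-sub-Gaussian. Define
$$N_{i,t}=\frac1M\sum_m\max_k(Z^i_{m,k,t})^2,\qquad\bar N_{j,t}=\sum_{i=0}^{j-1}2^{i-j}N_{i,t}.$$
Jensen's inequality and Lemma 2(i) give $\mathbb Ee^{\bar N_{j,t}/4}\le2K$. By the AM–GM inequality, every matching $A$ satisfies
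$$|\hat\mu^i(A)-\mu_t(A)|\le b_iW^i(A)+e_i,\qquad e_i=\frac{M(S^2+N_{i,t})}{2b_i}.\tag{7}$$

**Step 2: one round.** Let $Q_j=b_jW^j(A_t^*)$. Compare $A^j$ with $A_t^*$ in (1), and apply (7) to both. This gives
$$\mu_t(A_t^*)-\mu_t(A^j)+8Q_j\le2Q_{j-1}+2e_{j-1}+8b_jW^j(A^j).\tag{8}$$
If the loop continues past $j$, then (8) implies $Q_j\le(Q_{j-1}+e_{j-1})/4+2^{-j}\beta M$. Since $Q_0\le\beta M$, induction gives, for $j=0$ and all such $j$,
$$Q_j\le2^{1-j}\beta M+\sum_{i<j}4^{i-j}e_i.$$
Substitute this into (8) at the layer $j$ where the loop stops:
$$\begin{aligned}\mu_t(A_t^*)-\mu_t(A_t)&\le8b_jW^j(A_t)+8\cdot2^{-j}\beta M+8\sum_{i<j}4^{i-j}e_i\\&\le8b_jW^j(A_t)+2^{-j}M\big(12\beta+4\bar N_{j,t}/\beta\big).\end{aligned}\tag{9}$$

**Step 3: summation.** Let $\Psi_j$ be the set of rounds stored in layer $j$. Lemma 1 gives $\sum_{t\in\Psi_j}W^j(A_t)\le D$. For $j<J$, the stopping rule then gives $|\Psi_j|\le4^jD/M$. So $|\Psi_j|\le n_j:=4^{j-J}T$ for all $j\le J$.

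Let $\Xi_j=(2KT)^{-1}\sum_{t\le T}e^{\bar N_{j,t}/4}$, so that $\mathbb E\Xi_j\le1$. The inequality $y\le\log a+e^y/a$, with $a=(2K/\delta)4^{J-j}$, yields
$$\sum_{t\in\Psi_j}\bar N_{j,t}\le4n_j\Big(\log\frac{2K}\delta+(J-j)\log4+\delta\Xi_j\Big).$$
Now sum (9), using $2^{-j}n_j=2^{-J}2^{j-J}T$ and $\beta^2\ge\log(2K/\delta)\ge1$. We obtain
$$R_T\le16\beta2^JD+C\beta MT2^{-J}(1+\delta\Xi),\qquad\Xi=\sum_{j=1}^J2^{j-J-1}\Xi_j.$$
Since $D\le2MT$, we have $MT/(4D)\le4^J\le8MT/D$. Therefore $R_T\le C\beta\sqrt{MTD}\,(1+\delta\Xi)$. Finally, $\mathbb E\Xi\le1$, and so $\mathbb P(\delta\Xi>1)\le\delta$. This proves both claims. ∎

### C.2 Proof of Theorem 2

We use the scaling of Section 4.2. Note that $H,\Lambda=O(\log(2KT))$ and $D\le2dK\Lambda$. By Lemma 1, the widths of the played pairs sum to at most $\sqrt{MTD}$.

**The case $\kappa=d^2$.** Theorem 2 of Abbasi-Yadkori et al. (2011) allows adaptive features. It states that, with probability at least $1-e^{-\Lambda}$, a robot's ridge estimate has $V_t$-norm error at most $1+\sqrt{2\Lambda+\log\det V_t}$ for all $t$. Run `LinMatch` with $\lambda=1$ and $\delta=Ke^{-\Lambda}$. Its radii dominate this bound and are at most $3\sqrt{d\Lambda}$. Optimism then gives $\mathbb ER_T\le6\sqrt{d\Lambda MTD}+2$, as required.

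**The case $\kappa<d^2$.** Here $\kappa=\eta^2$. Put $U_t(A)=\sum_mu_{mA(m),t}$ and split
$$R_T=\underbrace{\sum_t\big[\mu_t(A_t^*)-U_t(A_t^*)\big]}_{R^{(1)}}+\underbrace{\sum_t\big[U_t(A_t^*)-U_t(A_t)\big]}_{R^{(2)}}+\underbrace{\sum_t\big[U_t(A_t)-\mu_t(A_t)\big]}_{R^{(3)}}.$$
Let $\tilde x_{k,t}$ be the feature that $A_t$ assigns to robot $k$ if that pair is narrow, and $0$ otherwise. Define $\tilde x^*_{k,t}$ from $A_t^*$ in the same way, and let
$$c_{k,t}=(\tilde x^*_{k,t})^\top\Sigma_{k,t}(p_t)^{-1}\tilde x^*_{k,t}.$$

**Step 1: exploration.** The derivative of (4) at $p_t$ toward $A_t^*$ is nonpositive. Thus
$$U_t(A_t^*)-\sum_{m,k}(p_t)_{mk}u_{mk,t}+\gamma\sum_kc_{k,t}\le\gamma Kd_0.$$
In particular the $c_{k,t}$ are bounded, and
$$\mathbb ER^{(2)}\le\gamma Kd_0T-\gamma\,\mathbb E\sum_{k,t}c_{k,t}.\tag{10}$$

**Step 2: the unexplained parts.** We bound the quantities $B_l$ of Lemma 4. Fix a robot and an interval $[a,b)$. Let $r_a=0$ and $r_{t+1}=P_t(r_t+v_t)$, so that $r_b=\sum_{t\in[a,b)}P_{t:b}v_t$. Put $g_t=V_t^{-1}(r_t+v_t)$. Then
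$$\|r_t+v_t\|_t^2=\|r_t\|_t^2+2g_t^\top v_t-\|v_t\|_t^2.$$
The term subtracted in (5) is at least $(g_t^\top x_t)^2/(\eta^{-1}+\|x_t\|_t^2)$. Hence
$$\|r_{t+1}\|_{t+1}^2-\|r_t\|_t^2\le2g_t^\top v_t-\frac\eta2(g_t^\top\tilde x_t)^2.\tag{11}$$

For $v_t=\tilde x_t$, the right side is at most $2/\eta$, and it vanishes when $v_t=0$. In this case $B_l\le2n/\eta\le2n$.

For $v_t=\tilde x_t^*$, both $v_t$ and $g_t$ are determined before $A_t$ is drawn. The conditional mean of the right side of (11) is
$$2g_t^\top v_t-\frac\eta2g_t^\top\Sigma_{k,t}(p_t)g_t\le\frac2\eta c_{k,t}.$$
Writing $B^*_{k,l}$ for $B_l$ in this case, we conclude that
$$\mathbb EB^*_{k,l}\le\frac2\eta\,\mathbb E\sum_tc_{k,t}.\tag{12}$$

**Step 3: prediction errors.** Every prediction error is at most $2$ in absolute value, and the bonus of a wide pair exceeds $2$. Wide pairs therefore contribute nonpositive terms to $R^{(1)}$. For narrow pairs, the bonuses cancel the first term in Lemma 4. On $\mathcal G$ we get
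$$R^{(1)}\le\sqrt{\Gamma MKT}+\sum_{k,l}\sqrt{\Gamma B^*_{k,l}}\le\sqrt{\Gamma MKT}+\frac{KH^2\Gamma}{2\gamma\eta}+\frac{\gamma\eta}{2H}\sum_{k,l}B^*_{k,l}.$$
Off $\mathcal G$ we have $R^{(1)}\le2MT$. By (12),
$$\mathbb ER^{(1)}\le2+\sqrt{\Gamma MKT}+\frac{KH^2\Gamma}{2\gamma\eta}+\gamma\,\mathbb E\sum_{k,t}c_{k,t}.\tag{13}$$
For $R^{(3)}$, bound the error of each wide pair by its bonus, and apply Lemma 4 with $v_t=\tilde x_t$. This gives
$$\mathbb ER^{(3)}\le2+4H\zeta\sqrt{MTD}+(1+\sqrt2H)\sqrt{\Gamma MKT}.\tag{14}$$

Add (10), (13) and (14). The terms $c_{k,t}$ cancel. Since $Kd_0=M\eta^2$,
$$\gamma Kd_0T=\frac{KH^2\Gamma}{\gamma\eta}=H\sqrt{\eta\Gamma MKT}.$$
Therefore $\mathbb ER_T\le CH\Lambda\sqrt{\eta\,dMKT}$, and $\sqrt\eta=\kappa^{1/4}$. ∎

### C.3 Proof of Theorem 3

Rescale so that $L=\sigma=1$. We bound the average regret over a random instance. The construction has four parameters:

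- a group size $G\in[2,K]$, which is a power of two;
- an integer block length $1\le h\le d/4$;
- an information level $1\le z\le h$;
- a number of stages $J$, equal to $1$ or to $J_T=\lfloor\log T/(4\log33)\rfloor$.

When $J>1$, we require $G\le\max\{2,d/4\}$.

**Step 1: the schedule.** Let $K'$, $n_b$ and $M'$ be the largest powers of two not exceeding $K$, $d/(4h)$ and $\min\{M,\max\{1,K'/8\}\}$, respectively. Then $M'\ge M/16$. Split $K'$ robots into $n_g=K'/G$ groups of size $G$, and give the other robots the zero vector. A *cell* is a pair $(g,b)$ of a group and a block index $b\in[n_b]$. Set
$$q=\max\Big\{1,\frac{M'}{n_gn_b}\Big\},\quad\tau=\Big\lfloor\frac{2M'T}{JK'n_b}\Big\rfloor,\quad a=\sqrt{\frac z{h\tau}},\quad\Delta=ah,\quad\rho=\frac1{33}.$$

In each stage, list the cells with $g$ varying fastest, and process them in batches of $M'/q$. A batch runs for $G/(2q)$ *phases* of $\tau$ rounds. In each of these rounds, every cell of the batch supplies $q$ *active* humans. All other humans, including those in leftover rounds, have feature zero.

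This schedule uses at most $T$ rounds. In any round, a group has at most $\max\{1,G/8\}$ active humans. The total number of active human-rounds is $N=JK'n_b\tau/2$. Since $\tau\ge M'T/(JK'n_b)$,
$$\Delta N\ge\tfrac1{32}\sqrt{zJ\,dMKT}.\tag{15}$$
Put $F=\Delta\rho^{-J}$. We have $\Delta^2\le d^3KJ/T$ and $\rho^{-J}\le T^{1/4}$. The assumption on $T$, with $C$ large enough, therefore ensures
$$\tau\ge G,\qquad F\le\frac S{8dK^2},\qquad8K^2MT\Delta^3\le S.\tag{16}$$

**Step 2: the features.** Draw independent uniform *secrets* $\xi_{j,b,k}\in\{\pm1\}^h$. Let $\phi_1,\dots,\phi_{n_g}$ be equally spaced unit vectors in $\mathbb R^2$. The $\iota$-th robot $k=k(g,\iota)$ of group $g$ has
$$\theta_k^*=\Big(\tfrac S2\phi_g,\ \ \tfrac S2e_\iota,\ \ \Big(2a\sqrt h\sum_{j=1}^J\rho^{j-J}\xi_{j,b,k}\Big)_{b\le n_b}\Big),$$
where $e_\iota\in\mathbb R^G$ is a standard basis vector. An active human of stage $j$ and cell $(g,b)$ has a *key* $s\in\{\pm1\}^h$ and the feature
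$$X=\Big(\tfrac12\phi_g,\ \ -\tfrac2Sf,\ \ \tfrac{\rho^{J-j}}{2\sqrt h}\,s\text{ in block }b\text{ and }0\text{ in the other blocks}\Big),$$
where
$$f_\iota=a\sum_{j'<j}\rho^{j'-j}s^\top\xi_{j',b,k(g,\iota)}.$$
When $J=1$, the middle $G$ coordinates are omitted. In all cases at most $d$ coordinates are used, and the rest are zero. By (16),
$$\|\theta_k^*\|^2\le S^2/2+4dF^2\le S^2,\qquad\|X\|^2\le1/2+4KF^2/S^2\le1.$$

The vector $f$ cancels the earlier stages. For a robot $k$ in the human's own group,
$$\big|X^\top\theta_k^*-S/4-a\,s^\top\xi_{j,b,k}\big|\le\frac{\Delta\rho}{1-\rho}=\frac\Delta{32}.\tag{17}$$

**Step 3: assignments outside the group.** Call the assignment of an active human to a robot outside its group a *stray*. For $g\ne g'$ we have $\phi_g^\top\phi_{g'}\le1-8/K^2$, and the other coordinates contribute at most $2F$. So a stray has mean at most $S/4-S/K^2$. This also holds for the zero robots. Stray humans can be moved into their own groups without disturbing the other active humans. Each stray therefore costs at least $S/(2K^2)\ge\Delta$ in regret.

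Modify the policy as follows. From the first round in which its total number of strays would exceed $\Delta^{-2}$, it plays only matchings without strays. Such a round costs at most $4\Delta M$. Whenever the switch occurs, the original policy has regret at least $S/(2K^2\Delta^2)\ge4\Delta MT$, by (16). The modification thus at most doubles the regret. From now on we assume that there are at most $\Delta^{-2}$ strays on every path.

**Step 4: groups of two.** Take $G=2$, $h=z=1$ and $J=J_T$, and let every key be $1$. These features are oblivious. Each group has at most one active human in a round, so the regret is a sum of nonnegative terms, one per active human.

Fix a stage and a cell, and condition on all secrets except its two. Compare the values $(1,-1)$ and $(-1,1)$, each of which has probability $1/4$. The features agree through the end of the stage. By Lemma 2(iii), the divergence up to that time is at most
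$$2a^2\Big(\frac\tau{1-\rho^2}+\Delta^{-2}\Big)\le5.$$
By Lemma 2(ii), in each round of the cell the two probabilities of missing the robot with secret $+1$ sum to at least $e^{-5}/2$. A miss costs at least $\Delta$. By (15),
$$\mathbb ER_T\ge e^{-5}\Delta N/8\ge c\sqrt{dMKT\log T}.\tag{18}$$

**Step 5: targets and keys for large groups.** For each stage and cell, draw an independent uniform ordering of the group. In each phase, the next $q$ robots in this ordering become the *targets* $o_1,\dots,o_q$ of the cell's humans. Their keys $s_1,\dots,s_q$ stay fixed during the phase. Write $\xi_k=\xi_{j,b,k}$ for the current stage and block. There are two versions.

- *Oblivious version.* Take $J=J_T$ and $s_i=\xi_{o_i}$. All features are then determined before play.
- *Adaptive version.* Take $J=1$. Let $\nu_k$ be the law on $\{\pm1\}^h$ proportional to the likelihood of robot $k$'s earlier rewards from humans of block $b$. Couple $\nu_{o_i}$ with $\mathsf u$ as in Lemma 2(iv). Independently for each $i$, draw $s_i$ from this coupling conditionally on $\xi_{o_i}$.

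Let $\omega=z(4h+16q\log(2G))$. Let $z_0=z$ in the oblivious version and $z_0=0$ in the adaptive version. We assume
$$h\ge2048\log(2G),\qquad z\le h/128,\qquad\log\frac G{4\omega}\ge8(z_0+4),\tag{19}$$
and we prove in Steps 6–8 that $\mathbb ER_T\ge3\Delta N/8$.

**Step 6: the posterior.** Fix a stage, a cell and a phase. Let $U$ be the robots of the group that were not targets in earlier phases of this stage and cell, so $|U|\ge G/2+q$. The *side information* consists of those earlier targets, all other orderings, and all secrets except $(\xi_k)_{k\in U}$. Let $\mathcal F$ consist of the side information and the history before the phase.

So far, the secrets $(\xi_k)_{k\in U}$ have entered the process only through the rewards of their own robots. Given $\mathcal F$, they are therefore independent. Denote their conditional laws by $\nu_k$, which agrees with the definition in the adaptive version. The current targets form an independent uniform sample from $U$ without replacement.

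The quantity $\mathbb E\sum_{k\in U}\mathrm{KL}(\nu_k\|\mathsf u)$ is the mutual information between these secrets and the history, given the side information. The individual signs are independent. So this quantity is at most the sum, over signs, of the information about one sign given all the others. Each such term is at most the expected divergence from the experiment in which that sign is replaced by $0$.

A human of block $b$ in stage $j'\le j$ gives each of the robot's $h$ signs a coefficient of size $a\rho^{j-j'}$. The cell has $G\tau/2$ human-rounds per stage, and all other relevant assignments are strays. Lemma 2(iii) gives
$$\mathbb E\sum_{k\in U}\mathrm{KL}(\nu_k\|\mathsf u)\le\frac{a^2h}2\Big(\frac{G\tau}{2(1-\rho^2)}+\Delta^{-2}\Big)\le\frac{Gz}3+\frac12.$$
Since $o_i$ is uniform on $U$,
$$\mathbb E\,\mathrm{KL}(\nu_{o_i}\|\mathsf u)\le z.\tag{20}$$
In the adaptive version, Lemma 2(iv), Jensen's inequality and (19) now give
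$$\mathbb E\,s_i^\top\xi_{o_i}\ge h-\sqrt{2hz}\ge7h/8.\tag{21}$$
In the oblivious version, (21) is immediate.

Given the targets, $s_i^\top\xi_k$ is distributed as a sum of $h$ independent uniform signs for every robot $k\ne o_i$ of the group. In the oblivious version this follows from the independence of the secrets. In the adaptive version it holds because $s_i$ is uniform given $\mathcal F$, the targets and $\xi_k$. Lemma 2(i) gives
$$\mathbb E\max_{k\ne o_i}|s_i^\top\xi_k|\le\frac h{32},\qquad\mathbb E\max_{i'\ne i}(s_{i'}^\top\xi_{o_i})^2\le4h\log(2G),\tag{22}$$
where an empty maximum is $0$.

**Step 7: the target stays hidden.** Fix $i$ and let $\tau_0=\lceil\tau/\omega\rceil$. Since $\tau\ge G\ge\omega$, we have $\tau_0\le2\tau/\omega$. Let $\mathcal E$ be the event that, during the phase, robot $o_i$ serves human $i$ at least $\tau_0$ times, or serves humans of the cell at least $q\tau_0$ times.

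Given $\mathcal F$ and the targets, draw an additional independent $\xi'\sim\nu_{o_i}$. Let $\mathbb P$ be the true law, including $\xi'$. Define $\mathbb Q$ by two changes:

- During the phase, the rewards of robot $o_i$ use $\xi'$ in place of $\xi_{o_i}$.
- In the oblivious version, given $\mathcal F$ and the targets, $s_i=\xi_{o_i}$ is drawn from $\mathsf u$ instead of $\nu_{o_i}$.

Condition on $\mathcal F$ and the other targets. Under $\mathbb Q$, the secrets that generate the rewards have law $\prod_{k\in U}\nu_k$. The key $s_i$ is uniform and independent of these secrets and of the other keys. None of these laws depends on $o_i$. Hence $o_i$ is uniform on at least $G/2$ robots and independent of the play in the phase. At most $2\tau/\tau_0$ robots can reach one of the two thresholds, so
$$\mathbb Q(\mathcal E)\le4\omega/G.$$

Stop both experiments at the end of the first round in which $\mathcal E$ occurs, or at the end of the phase. We apply the chain rule, first to $\mathcal F$, the targets, the secrets, the keys and $\xi'$, and then to the rewards. The first part contributes at most $z_0$, by (20).

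Each stray, and each assignment of $o_i$ to human $i$, contributes at most $2\Delta^2$. An assignment of $o_i$ to another human of the cell contributes at most $a^2Z/2$, where
$$Z=\max_{i'\ne i}\big(s_{i'}^\top(\xi_{o_i}-\xi')\big)^2.$$
No other reward contributes. Under $\mathbb P$, the vectors $\xi'$ and $\xi_{o_i}$ have the same joint law with $(s_{i'})_{i'\ne i}$. So (22) gives $\mathbb EZ\le16h\log(2G)$. A robot serves at most one human per round, so neither threshold is overshot. The divergence of the stopped experiments is therefore at most
$$z_0+2+\frac{a^2\tau_0}2\big(4h^2+16qh\log(2G)\big)=z_0+2+\frac{\tau_0\omega}{2\tau}\le z_0+3.$$
Lemma 2(ii) and (19) give $\mathbb P(\mathcal E)\le1/8$. The expected fraction of the phase in which human $i$ receives its target is thus at most $1/8+2/\omega\le5/32$.

**Step 8: the regret.** Measure each active human's mean reward relative to $S/4$. By (17), (22) and Step 7, the policy earns on average at most
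$$\Big(\frac5{32}+\frac1{32}+\frac1{32}\Big)\Delta=\frac{7\Delta}{32}$$
per active human-round.

Now consider the matching that gives each active human its target unless another active human has the same target. The remaining active humans receive free robots of their own groups. Targets within a cell are distinct, and targets in different cells are independent and uniform. A given target is therefore shared with probability at most $1/8$. By (17) and (21), this matching earns on average at least
$$\Big(\frac78-\frac28-\frac1{32}\Big)\Delta=\frac{19\Delta}{32}.$$
Under (19), we conclude from (15) that
$$\mathbb ER_T\ge3\Delta N/8\ge c\sqrt{zJ\,dMKT}.\tag{23}$$

**Step 9: proof of (a).** Let $G$ be the largest power of two not exceeding $\min\{K,d/4\}$. If $G$ is below a sufficiently large universal constant, then $\log\min\{K,d\}=O(1)$ and (18) suffices.

Otherwise, use the oblivious version with
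$$h=\lceil2048\log(2G)\rceil\le G,\qquad z=(\log G)/32\ge4.$$
Since $n_b>d/(8h)$, we have $q\le\max\{1,Gh/d\}\le h$. Hence $\omega=O(\log^3G)$, and
$$\log\frac G{4\omega}\ge\tfrac12\log G\ge8(z+4).$$
So (19) holds, and (23) proves (a).

**Step 10: proof of (b).** Let
$$h=\big\lfloor c_1\sqrt{\kappa/\log(2K)}\big\rfloor,\qquad c_1=e^{-16}/4.$$
If $h<2048\log(2K)$, then $\sqrt{\kappa/\log(2K)}=O(\log T)$. In this case (18) suffices, because an oblivious instance is also adaptive.

Otherwise, use the adaptive version with $G=K'$ and $z=h/128$. The bound $\kappa\le d^2$ gives $h\le d/4$. We also have $q\le1+8Mh/d$. The bounds $\kappa\le K$ and $\kappa\le dK/M$ then give
$$\omega\le h^2\Big(1+\frac{M\log(2K)}d\Big)\le2c_1^2K.$$
Thus $G/(4\omega)\ge1/(16c_1^2)=e^{32}$, and (19) holds. Finally, (23) gives
$$\mathbb ER_T\ge c\sqrt{h\,dMKT}\ge c\,\big(\kappa/\log(2K)\big)^{1/4}\sqrt{dMKT}.\qquad∎$$
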